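# Minimax rates for forward gradient methods in the linear regression model with singular noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward gradient descent accesses each sample through one directional derivative of the squared loss. For linear regression with $d$ parameters and well-conditioned Gaussian design, its mean squared error after $k$ samples is at most of order $d^2/k$, which is optimal for Gaussian noise. We determine how far this rate can be improved for other noise distributions. Let $d\ge4$ and $k\ge d^2$, let the regression vector lie in the unit ball, and let the noise distribution be known and either smooth or without mass near zero. If the evaluation point is fixed before the Gaussian direction is drawn, no method beats $d^2/k$. If the point may depend on the direction, no method beats $(d^2/k)^4$, and this rate is attained whenever the noise has an atom. For uniform noise, the minimax rate is then $(d^2/k)^{4/3}$. Observing also the value of the loss gives the minimax rate $(d^2/k)^2$ for uniform noise and exponential decay in $k/d^2$ for Rademacher noise.

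## 1 Introduction

Backpropagation relies on a backward transport of information that is hard to reconcile with the structure of the brain [10]. A directional derivative of the loss, on the other hand, can be computed in a forward pass. Forward gradient descent [2, 14] therefore replaces the gradient by an unbiased estimate built from one random directional derivative. To assess such learning rules, one needs to know how much statistical information a directional derivative retains.

Bos and Schmidt-Hieber [3] analyzed forward gradient descent for linear regression with Gaussian design. They state the rate $d^2\log(d)/k$, and for a bounded initial error their Theorem 3.3 gives $d^2/k$. Schmidt-Hieber and Koolen [15] proved a lower bound of order $d^2/k$ for all methods that observe two adaptively chosen residuals per sample. This covers a directional derivative together with the loss. Dexheimer and Schmidt-Hieber [4] obtained the rate $d^2/(mk)$ with $m\le d$ directional derivatives per sample.

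These results leave a gap. The upper bounds hold for all centered noise distributions with variance one, while the lower bound concerns Gaussian noise. With full data, the shape of the noise distribution can change the rate. If its density behaves like $x^{\alpha-1}$ at distance $x$ from an endpoint of the support, with $0<\alpha<2$, then a location parameter can be estimated with squared error $k^{-2/\alpha}$ [9]. Regression with uniform noise is studied in [16]. It is not evident that any of this survives in a forward gradient, where the noise is multiplied by an unobserved Gaussian variable. For Rademacher noise, the product is itself Gaussian.

We show that the answer depends on where the derivative is evaluated. Under a regularity condition on the noise near zero, the rate $d^2/k$ cannot be improved if the evaluation point is chosen before the direction, as in [3] (Theorem 3.1). Shifting the evaluation point along the direction recovers part of the lost information. The best possible rate is then $(d^2/k)^4$, and it is attained if the noise has an atom (Theorem 3.2). For bounded noise with endpoints of order $\alpha$, not observing the loss amounts exactly to replacing $\alpha$ by $\alpha+1/2$ (Theorem 3.3). The upper and lower bounds match up to constants that do not depend on $d$ or $k$.

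Lower bounds for derivative-free convex optimization, such as [5, 6], are worst-case statements over classes of objectives and do not distinguish between regression noise distributions. Our lower bounds start from the van Trees inequality [7]. Bounds of this type were applied to sequential procedures in [1, 17]. The additional difficulty here is that the Fisher information of one observation can become arbitrarily large as the queries improve. We control it with Hardy's inequality. The Fisher information of a Gaussian smoothing of the noise, which appears naturally in our setting, was used for finite-sample location estimation in [8].

Section 2 introduces the observation schemes and the update rule. Section 3 states the minimax rates, and Section 4 contains the proofs.

**Notation:** Bold letters denote vectors, $\|\cdot\|$ is the Euclidean norm, and $\varphi$ is the standard normal density. We write $x\wedge y$ for the minimum, $x\vee y$ for the maximum, and $x_+=x\vee0$. Symmetric matrices are compared in the Loewner order. The positive constants $c,C$ may change from line to line. They depend only on the noise distribution and on the bound $\kappa$ for the condition number. The relation $x\asymp y$ means $cy\le x\le Cy$.

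## 2 Forward gradient methods

The samples are independent and satisfy
$$
\mathbf X_i\sim\mathcal N(0,\Sigma),\qquad Y_i=\mathbf X_i^\top\boldsymbol\theta_\star+\epsilon_i,\qquad i=1,2,\dots
$$
The noise variables are independent of the design and are copies of a variable $\epsilon$ with mean zero and variance one. The loss on the $i$-th sample is $L_i(\boldsymbol\theta)=\frac12(Y_i-\mathbf X_i^\top\boldsymbol\theta)^2$.

In round $i$, a method uses an evaluation point $\mathbf q_i\in\mathbb R^d$ and a unit vector $\mathbf v_i$, and receives
$$
D_i=-\nabla L_i(\mathbf q_i)^\top\mathbf v_i=(Y_i-\mathbf X_i^\top\mathbf q_i)\,\mathbf X_i^\top\mathbf v_i .
$$
Normalizing the direction loses no information. The choices of the method and its final estimate may be arbitrary measurable functions of earlier observations and exogenous randomness. We distinguish three schemes of increasing strength.

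- **(I)** The method first chooses $\mathbf q_i$. Then $\boldsymbol\xi_i\sim\mathcal N(0,\mathbf I_d)$ is drawn independently, and the method observes $\boldsymbol\xi_i$ and $D_i$ for $\mathbf v_i=\boldsymbol\xi_i/\|\boldsymbol\xi_i\|$.
- **(II)** The method chooses both $\mathbf q_i$ and $\mathbf v_i$, and observes $D_i$.
- **(III)** The method chooses both $\mathbf q_i$ and $\mathbf v_i$, and observes $D_i$ and $L_i(\mathbf q_i)$.

Scheme (I) contains forward gradient descent, also with momentum, averaging or adaptive learning rates. Scheme (III) describes the complete output of a forward pass.

Our upper bounds are based on the update rule
$$
\boldsymbol\theta_i=\boldsymbol\theta_{i-1}+\eta\,\psi(D_i)\,\mathbf v_i,\qquad \mathbf q_i=\boldsymbol\theta_{i-1}-b_0\mathbf v_i, \tag{2.1}
$$
with independent directions $\mathbf v_i$ that are uniform on the unit sphere, a learning rate $\eta$ and an offset $b_0\in\{0,1\}$. In scheme (III), the function $\psi$ may also depend on the loss. Taking $b_0=0$ and $\psi(D)=D$ gives forward gradient descent with normalized directions. Adapting a nonlinearity to the noise is a classical idea in stochastic approximation [13].

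To explain the offset, we describe the law of one observation. Drop the index and set $\mathbf u=\boldsymbol\theta_\star-\mathbf q$ and
$$
\sigma^2=\mathbf v^\top\Sigma\mathbf v,\qquad b=\frac{\mathbf v^\top\Sigma\mathbf u}{\sigma^2},\qquad \tau^2=\mathbf u^\top\Sigma\mathbf u-b^2\sigma^2 .
$$
Then $G=\mathbf X^\top\mathbf v\sim\mathcal N(0,\sigma^2)$ and $\mathbf X^\top\mathbf u=bG+\tau N$, where $N\sim\mathcal N(0,1)$ and $G,N,\epsilon$ are independent. With $R$ denoting the residual,
$$
\zeta=\epsilon+\tau N,\qquad R=\zeta+bG,\qquad D=\zeta G+bG^2,\qquad L=R^2/2. \tag{2.2}
$$
Completing the square gives
$$
4bD=W^2-\zeta^2,\qquad W=\zeta+2bG. \tag{2.3}
$$
Given $\zeta$, the density of $D$ thus has an inverse square root singularity at $-\zeta^2/(4b)$. If $b$ is small and $\zeta$ is not, the singularity corresponds to a value of $G$ far in the tail and is hardly ever seen. The offset in (2.1) adds $b_0$ to $b$ without changing $\tau$, and so makes the singularity visible. Averaging over $\zeta$ then smooths the noise distribution by only half a derivative.

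## 3 Minimax rates in the linear regression model

Throughout, $d\ge4$, $k\ge1$ and $\kappa\ge1$. The noise distribution and $\kappa$ are known, while $\boldsymbol\theta_\star$ and $\Sigma$ are unknown. The minimax risk in scheme (I) is
$$
\mathcal M_k^{\rm I}=\inf\ \sup_{\|\boldsymbol\theta_\star\|\le1,\ \mathbf I_d\le\Sigma\le\kappa\mathbf I_d}\mathbb E\big[\|\widehat{\boldsymbol\theta}-\boldsymbol\theta_\star\|^2\big],
$$
with the infimum taken over all methods that use $k$ rounds. The risks $\mathcal M_k^{\rm II}$ and $\mathcal M_k^{\rm III}$ are defined in the same way. All lower bounds already hold for the known covariance matrix $\Sigma=\mathbf I_d$. Sample size and dimension enter through
$$
t=1+k/d^2 .
$$

We call the noise *regular at zero* if its distribution, restricted to some open interval around zero, has an absolutely continuous density $f$ with $\int (f')^2/f<\infty$ over that interval. Here $0/0=0$, so that $f$ may vanish. Outside the interval, the distribution is arbitrary. Gaussian, Laplace, uniform and Rademacher noise are regular at zero.

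The first result shows that the rate in [3] is optimal for scheme (I) under every such noise distribution.

**Theorem 3.1.** *If the noise is regular at zero, then $\mathcal M_k^{\rm I}\asymp t^{-1}$.*

Once the evaluation point may depend on the direction, the rate can improve up to its fourth power.

**Theorem 3.2.** *If the noise is regular at zero, then*
$$
\mathcal M_k^{\rm II}\ge c\,t^{-4}.
$$
*If $\mathbb P(\epsilon=a)>0$ for some $a\neq0$, then $\mathcal M_k^{\rm II}\le C\,t^{-4}$.*

All exponents between one and four occur. We say that the noise has *edges of order $\alpha>0$* if it has a density $f$ that is supported on a bounded interval $[a_-,a_+]$, is continuously differentiable in the interior, and satisfies there
$$
c\,z(x)^{\alpha-1}\le f(x)\le C\,z(x)^{\alpha-1},\qquad |f'(x)|\le C\,z(x)^{\alpha-2}, \tag{3.1}
$$
where $z(x)$ is the distance from $x$ to $\mathbb R\setminus(a_-,a_+)$. Such noise is regular at zero. The densities proportional to $(2\alpha+1-x^2)^{\alpha-1}$ on $\{x^2<2\alpha+1\}$ are examples. Define
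$$
r_\beta(t)=\begin{cases}t^{-2/\beta},&0<\beta<2,\\ \big(t\log(et)\big)^{-1},&\beta=2,\\ t^{-1},&\beta>2.\end{cases}
$$

**Theorem 3.3.** *If the noise has edges of order $\alpha>0$, then*
$$
\mathcal M_k^{\rm II}\asymp r_{\alpha+1/2}(t)\qquad\text{and}\qquad\mathcal M_k^{\rm III}\asymp r_\alpha(t).
$$

The last result concerns rates that are faster than any power. Its third part shows that the condition at zero cannot be dropped from the lower bounds in Theorems 3.1 and 3.2.

**Theorem 3.4.**

*(i) For every noise distribution, $\mathcal M_k^{\rm III}\ge\pi^{-2}\exp(-48k/d^2)$.*

*(ii) If $\mathbb P(\epsilon=1)=\mathbb P(\epsilon=-1)=1/2$, then $\mathcal M_k^{\rm III}\le\kappa\exp\big(-k/(12\kappa^2d^2)\big)$.*

*(iii) If $\mathbb P(\epsilon=0)>0$, then $\mathcal M_k^{\rm I}\le C\exp(-c\sqrt t\,)$.*

For $k\ge2d^2$, the theorems give the following minimax rates.

| Noise | Scheme (I) | Scheme (II) | Scheme (III) |
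|---|---|---|---|
| Semicircle, $\alpha=3/2$ | $d^2/k$ | $d^2/\big(k\log(k/d^2)\big)$ | $(d^2/k)^{4/3}$ |
| Uniform, $\alpha=1$ | $d^2/k$ | $(d^2/k)^{4/3}$ | $(d^2/k)^2$ |
| Arcsine, $\alpha=1/2$ | $d^2/k$ | $(d^2/k)^2$ | $(d^2/k)^4$ |
| Rademacher | $d^2/k$ | $(d^2/k)^4$ | $\exp(-\Theta(k/d^2))$ |

For Gaussian noise, all three entries would be $d^2/k$ by [3, 15]. The differences between the schemes are therefore invisible in the Gaussian rates.

The results also bear on repeated sampling. Evaluating the derivative of one sample in direction $\mathbf v$ at both $\mathbf q$ and $\mathbf q-\mathbf v$ returns $D$ and $D+G^2$, and hence the loss $D^2/(2G^2)$. Two directional derivatives per sample thus suffice for the rates in the last column. The second derivative changes the rate itself, whereas it changes only a constant in the bound $d^2/(mk)$.

The methods behind Theorems 3.2 and 3.3 use the location of an atom or of an endpoint of the support. We do not address adaptation to an unknown noise distribution or the optimal dependence on $\kappa$. We also do not claim that the bound in Theorem 3.4(iii) is sharp.

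## 4 Proofs

For $0<\rho\le1$, let $\Lambda_\beta(\rho)$ equal $\rho^{\beta-2}$ if $0\le\beta<2$, $\log(e/\rho)$ if $\beta=2$, and $1$ if $\beta>2$. If a nonnegative variable $Z$ satisfies $\mathbb P(Z\le x)\le Cx^\alpha$ for all $x>0$, then for $p\in\{3/2,2\}$,
$$
\mathbb E\big[(\rho+Z)^{-p}\big]=p\int_0^\infty\frac{\mathbb P(Z\le x)}{(\rho+x)^{p+1}}\,dx\le C\Lambda_{\alpha+2-p}(\rho). \tag{4.1}
$$
This follows by splitting the integral at $\rho$ and at $1$.

### 4.1 The information in one observation

In this subsection, $\sigma=1$ and $\tau>0$. Let $f_\tau$ be the density of $\zeta$. The pair $(G,R)$, which determines $(D,L)$, has the smooth positive density $\varphi(g)f_\tau(r-bg)$. The density of $D$ at $y\ne0$ is
$$
\int\varphi(y/x)\,|x|^{-1}f_\tau(x-by/x)\,dx .
$$
It is positive and continuously differentiable in $(y,b,\tau)$. Indeed, for $|x|\le1$, the factor $\varphi(y/x)$ absorbs all powers of $1/|x|$. For $|x|>1$, the integrand and its first derivatives are locally uniformly bounded by a multiple of $f_{\tau'}(x)$ for some $\tau'>\tau$.

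For either density $p$, consider the information $\mathbb E[(\partial_b\log p)^2+(\partial_\tau\log p)^2]$. We denote it by $J(b,\tau)$ for $D$ and by $J^+(b,\tau)$ for $(G,R)$.

**Lemma 4.1.** *(i) For every noise distribution, the scores are centered and $J(b,\tau)\vee J^+(b,\tau)\le3/\tau^2$.*

*(ii) Suppose that the noise distribution, restricted to a bounded interval $(a_-,a_+)$ containing zero, has a locally absolutely continuous density $f$. Let $z$ be the distance to the complement of this interval and set*
$$
\ell=\tau\vee z(\epsilon),\qquad Q=1+\epsilon^2+z(\epsilon)^2\Big(\frac{f'(\epsilon)}{f(\epsilon)}\Big)^2,
$$
*where the last term is zero outside the interval. If $\mathbb E[Q]<\infty$, then for all $b\in\mathbb R$ and $0<\tau\le1$,*
$$
J^+(b,\tau)\le C\,\mathbb E[Q\ell^{-2}],\qquad J(b,\tau)\le C\,\mathbb E\Big[Q\big(1+(1\wedge b^2)\,\ell^{-3/2}\big)\Big],
$$
*with $C$ depending only on the interval.*

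*Proof.* Take a bounded smooth function of the observation with bounded first derivatives, and write it as $\Psi(G,\zeta)$ using (2.2). For both types of observation,
$$
\partial_b\mathbb E[\Psi]=\mathbb E[G\,\partial_\zeta\Psi],\qquad\partial_\tau\mathbb E[\Psi]=\mathbb E[N\,\partial_\zeta\Psi].
$$
For $H\in\{G,N\}$, we construct a random variable $B$, not depending on the test function, such that
$$
\mathbb E[H\,\partial_\zeta\Psi]=\mathbb E[\Psi B]. \tag{4.2}
$$
The corresponding score is then the conditional expectation of $B$ given the observation. Its second moment is at most $\mathbb E[B^2]$, and taking $\Psi=1$ shows that it is centered.

Gaussian integration by parts in $N$ gives $B=GN/\tau$ for $H=G$ and $B=(N^2-1)/\tau$ for $H=N$. This proves (i).

For (ii), we integrate by parts in $N$ where $z(\epsilon)$ is small and in $\epsilon$ elsewhere. Let $\omega=1\wedge(2-z(\epsilon)/\tau)_+$, with derivative $\omega'$ in $\epsilon$. Both $\omega/\tau$ and $|\omega'|$ are at most $2/\ell$. The function $1-\omega$ has compact support in $(a_-,a_+)$, and $\ell=z(\epsilon)$ on that support. For the multipliers $M=M(G,N,\epsilon)$ used below, writing
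$$
\partial_\zeta\Psi=\frac\omega\tau\,\partial_N\Psi+(1-\omega)\,\partial_\epsilon\Psi
$$
yields $\mathbb E[M\partial_\zeta\Psi]=\mathbb E[\Psi\,\mathcal TM]$, where
$$
\mathcal TM=\frac\omega\tau(NM-\partial_NM)+\omega'M-(1-\omega)\Big(\partial_\epsilon M+M\frac{f'(\epsilon)}{f(\epsilon)}\Big).
$$
With $P=1+|G|+|N|$, we obtain
$$
|\mathcal TM|\le\frac{C\sqrt Q}{\ell}\big(P|M|+|\partial_NM|\big)+|\partial_\epsilon M|. \tag{4.3}
$$
The choice $M=H$ gives $|B|\le C\sqrt QP^2/\ell$, and the bound for $J^+$ follows by independence.

If $\Psi$ is a function of $D$ alone, then $W\partial_\zeta\Psi=G\partial_G\Psi$, because $\partial_\zeta D=G$ and $\partial_GD=W$. This allows us to integrate by parts in $G$ unless $W$ is small. We use a regularization familiar from Malliavin calculus, see for instance [12]. With $q=W^2+\ell$,
$$
H\partial_\zeta\Psi=M_1\,\partial_\zeta\Psi+M_2\,\partial_G\Psi,\qquad M_1=\frac{H\ell}{q},\quad M_2=\frac{GHW}{q}.
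$$
Hence (4.2) holds with $B=\mathcal TM_1+GM_2-\partial_GM_2$.

We have $2|W|/q\le\ell^{-1/2}$, $\tau\le\ell\le C$ and $|\partial_\epsilon\ell|\le1$. Therefore,
$$
|M_1|+|\partial_NM_1|\le CP\ell/q,\qquad|\partial_\epsilon M_1|\le CP/q,
$$
and (4.3) gives $|\mathcal TM_1|\le C\sqrt QP^2/q$. Since $2bG=W-\zeta$,
$$
\partial_GM_2=\partial_G(GH)\frac Wq+H(W-\zeta)\frac{\ell-W^2}{q^2}.
$$
Using $|W|/q\le1+1/q$ and $|\zeta|\le\sqrt QP$, we arrive at
$$
B^2\le CQP^6(1+q^{-2}). \tag{4.4}
$$

Let $c_0=z(0)/3>0$, and let $\mathcal E$ be the event that $z(\epsilon)<c_0$, $\tau|N|<c_0$ and $|W|<c_0/2$. If the first or third condition fails, then $q\ge c$. If the second fails, then $q^{-1}\le\tau^{-1}\le|N|/c_0$. Thus $q^{-2}\le CP^2$ outside $\mathcal E$, and this part contributes at most $C\mathbb E[Q]$ to the expectation of (4.4).

On $\mathcal E$, we have $|\epsilon|>2c_0$, hence $|\zeta|>c_0$ and $|2bG|=|W-\zeta|>c_0/2$. In particular, $b\neq0$ and
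$$
|b|^{-1}\le C(1\wedge b^2)(1+|G|)^3 .
$$
Condition on $(\epsilon,N)$ and change variables from $G$ to $W$, with Jacobian $1/(2|b|)$. As $(1+|g|)^9\varphi(g)$ is bounded,
$$
\mathbb E\big[P^6q^{-2}\mathbf 1_{\mathcal E}\mid\epsilon,N\big]\le C(1\wedge b^2)(1+|N|)^6\int_{\mathbb R}\frac{dw}{(w^2+\ell)^2}.
$$
The integral equals $\frac\pi2\ell^{-3/2}$. Inserting this in (4.4) proves the bound for $J$. ∎

For $\tau\le1$, the lemma has two consequences. If the noise is regular at zero, then $\mathbb E[Q]<\infty$ for a suitable interval, and $\ell\ge\tau$ gives
$$
J(b,\tau)\le C\big(1+(1\wedge b^2)\tau^{-3/2}\big). \tag{4.5}
$$
If the noise has edges of order $\alpha$, then (3.1) shows that $Q$ is bounded and $\mathbb P(z(\epsilon)\le x)\le Cx^\alpha$. By (4.1),
$$
J(b,\tau)\le C\Lambda_{\alpha+1/2}(\tau),\qquad J^+(b,\tau)\le C\Lambda_\alpha(\tau). \tag{4.6}
$$

### 4.2 Proof of the lower bounds in Theorems 3.1–3.4

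Let $\Sigma=\mathbf I_d$ and fix a method. In scheme (III), we reveal the pair $(G,R)$ in each round, which can only help the method. By projection, we may assume that $\|\widehat{\boldsymbol\theta}\|\le1$.

Draw the coordinates of $\boldsymbol\theta_\star$ independently from the density $\sqrt d\cos^2(\pi\sqrt d\,x/2)$ on $[-d^{-1/2},d^{-1/2}]$. The resulting prior density $p_0$ is continuously differentiable on $\mathbb R^d$, is supported in the unit ball, and satisfies $\mathbb E\|\nabla\log p_0(\boldsymbol\theta_\star)\|^2=\pi^2d^2$.

**Step 1: A smoothed experiment.** Add independent $\mathcal N(0,\gamma^2)$ variables to the noise, with $\gamma>0$. Observation $i$ is then of the form (2.2) with
$$
b_i=\mathbf v_i^\top(\boldsymbol\theta_\star-\mathbf q_i),\qquad\tau_i^2=\|\mathbf w_i\|^2+\gamma^2,\qquad\mathbf w_i=(\mathbf I_d-\mathbf v_i\mathbf v_i^\top)(\boldsymbol\theta_\star-\mathbf q_i).
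$$
Expectations refer to this experiment. Given the exogenous randomness, let $p_i$ be the joint density of $\boldsymbol\theta_\star$ and the first $i$ observations. It is the product of $p_0$ and $i$ densities from Section 4.1. For almost all values of the observations, it is therefore continuously differentiable and compactly supported in $\boldsymbol\theta_\star$. Define
$$
x_i=d^{-2}\,\mathbb E\|\nabla\log p_i\|^2,
$$
where derivatives are taken in $\boldsymbol\theta_\star$. Then $x_0=\pi^2$.

The score of observation $i$ is centered given $\boldsymbol\theta_\star$ and the past. Moreover, $\nabla b_i=\mathbf v_i$ and $\nabla\tau_i=\mathbf w_i/\tau_i$ are orthogonal and have norm at most one. Consequently,
$$
0\le x_i-x_{i-1}\le d^{-2}\,\mathbb E[J(b_i,\tau_i)], \tag{4.7}
$$
with $J^+$ in place of $J$ in scheme (III). All terms are finite by Lemma 4.1(i).

**Step 2: Two applications of integration by parts.** Let $\mathbf F$ be a vector field that is smooth in $\boldsymbol\theta_\star$ and may depend on the exogenous randomness and the first $i$ observations. If $\mathbf F$ and its divergence are bounded on the support of the prior, then
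$$
\mathbb E[\operatorname{div}\mathbf F]=-\mathbb E[\mathbf F^\top\nabla\log p_i]\le d\sqrt{x_i\,\mathbb E\|\mathbf F\|^2}.
$$
Taking $\mathbf F=\boldsymbol\theta_\star-\widehat{\boldsymbol\theta}$ gives the van Trees inequality
$$
\mathbb E\|\widehat{\boldsymbol\theta}-\boldsymbol\theta_\star\|^2\ge1/x_k. \tag{4.8}
$$
Next, take $\mathbf F=\mathbf w_i/\tau_i^2$, which involves only the first $i-1$ observations. It satisfies $\|\mathbf F\|^2\le\tau_i^{-2}$ and
$$
\operatorname{div}\mathbf F=\frac{d-1}{\tau_i^2}-\frac{2\|\mathbf w_i\|^2}{\tau_i^4}\ge\frac{d-3}{\tau_i^2}.
$$
This gives Hardy's inequality in the form
$$
\mathbb E[\tau_i^{-2}]\le\frac{d^2}{(d-3)^2}\,x_{i-1}\le16x_{i-1}. \tag{4.9}
$$
Thus a query can only have a small value of $\tau_i$ if much information has already been collected. Combining (4.7), (4.9) and Lemma 4.1(i), we find
$$
x_k\le\pi^2(1+48/d^2)^k. \tag{4.10}
$$

**Step 3: Removing the smoothing.** For $0\le s\le\tau$, the total variation distance between $\mathcal N(0,s^2)$ and $\mathcal N(0,\tau^2)$ is at most $1-s/\tau\le1-s^2/\tau^2$. Coupling round by round shows that the distance between the original and the smoothed experiment is at most
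$$
\sum_{i=1}^k\gamma^2\,\mathbb E[\tau_i^{-2}].
$$
By (4.9) and (4.10), this tends to zero as $\gamma\to0$. The squared error is at most four. Hence every upper bound on $x_k$ that is uniform in $\gamma$ and in the method yields, through (4.8), a lower bound on the minimax risk. In particular, (4.10) proves Theorem 3.4(i).

**Step 4: Scheme (I).** For noise that is regular at zero, (4.5) and Lemma 4.1(i) give $J(b,\tau)\le C(1+b^2/\tau^2)$ for all $\tau>0$. In scheme (I), the direction $\mathbf v_i$ is independent of $\boldsymbol\theta_\star-\mathbf q_i$. By rotation invariance, with independent standard normal variables $N_1,\dots,N_d$,
$$
\mathbb E\Big[\frac{b_i^2}{\tau_i^2}\Big]\le\mathbb E\Big[\frac{N_1^2}{N_2^2+\dots+N_d^2}\Big]=\frac1{d-3}\le1.
$$
Now (4.7) gives $x_k\le Ct$. This proves the lower bound in Theorem 3.1.

**Step 5: Schemes (II) and (III).** Let $\Phi_\beta(x)$ equal $(1+x)^{1-\beta/2}$ if $0<\beta<2$, $\log(e+x)$ if $\beta=2$, and $1$ if $\beta>2$. These functions are concave and nondecreasing. By (4.5), (4.6) and Lemma 4.1(i), the information in one observation is at most $C\Phi_\beta(\tau^{-2})$ for all $b$ and all $\tau>0$. Here $\beta=1/2$ in Theorem 3.2. In Theorem 3.3, $\beta=\alpha+1/2$ for scheme (II) and $\beta=\alpha$ for scheme (III).

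Jensen's inequality, (4.7) and (4.9) imply
$$
x_k\le\pi^2+C\frac{k}{d^2}\Phi_\beta(16x_k)\le Ct\,\Phi_\beta(x_k).
$$
Recall that $x_k\ge1$. For $\beta<2$, we get $x_k^{\beta/2}\le Ct$, and for $\beta>2$, we get $x_k\le Ct$. For $\beta=2$, we first obtain $x_k\le Ct^2$ and then, by substitution, $x_k\le Ct\log(et)$. In all cases, $1/x_k\ge c\,r_\beta(t)$. This proves the lower bounds in Theorems 3.2 and 3.3. ∎

### 4.3 Convergence of the update rule

A *link at scale $\rho>0$ with second moment bound $V$* consists of an offset $b_0\in\{0,1\}$ and a function $\psi$ of the observation with the following property. Write $\mu(b)=\mathbb E[\psi]$ under (2.2). For all $\sigma^2\in[1,\kappa]$, $\tau\in[0,\rho]$ and $\delta\in[0,\rho]$,
$$
\mu(b_0+\delta)-\mu(b_0-\delta)\ge2\delta,\qquad\mathbb E[\psi^2]\le V\ \text{ at }b=b_0\pm\delta. \tag{4.11}
$$
Taking $\delta=\rho$ shows that $V\ge\rho^2$.

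**Lemma 4.2.** *Let $\|\boldsymbol\theta_0-\boldsymbol\theta_\star\|\le s$ and consider (2.1) with a link at scale $\rho=4\sqrt\kappa\,s$. Set*
$$
\lambda=\log(576\kappa),\qquad n=\big\lceil144\lambda^2\kappa^3d^2V/s^2\big\rceil,\qquad\eta=\frac{\lambda\kappa d}{2n}.
$$
*Then $\mathbb P(\|\boldsymbol\theta_n-\boldsymbol\theta_\star\|\le s/6)\ge3/4$.*

*Proof.* Let $\mathbf u_i=\boldsymbol\theta_\star-\boldsymbol\theta_i$ and $U_i=\mathbf u_i^\top\Sigma\mathbf u_i$. Condition on the first $i-1$ rounds and suppose that $U_{i-1}\le\rho^2$. Given $\mathbf v_i$, the next observation has parameter $b=b_0+\delta$, where $\delta=\mathbf v_i^\top\Sigma\mathbf u_{i-1}/\sigma^2$. Since $\delta^2\sigma^2+\tau^2=U_{i-1}$, both $|\delta|$ and $\tau$ are at most $\rho$.

Replacing $\mathbf v_i$ by $-\mathbf v_i$ changes the sign of $\delta$ and preserves $\sigma$ and $\tau$. By (4.11),
$$
\mathbb E[\psi\,\mathbf v_i^\top\Sigma\mathbf u_{i-1}]=\tfrac12\mathbb E\big[\sigma^2\delta\big(\mu(b_0+\delta)-\mu(b_0-\delta)\big)\big]\ge\mathbb E[\sigma^2\delta^2]\ge\frac{\|\Sigma\mathbf u_{i-1}\|^2}{\kappa d}\ge\frac{U_{i-1}}{\kappa d}.
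$$
Expanding $U_i$ shows that its conditional expectation is at most
$$
(1-\lambda/n)U_{i-1}+\kappa\eta^2V .
$$
The choice of $n$ ensures that $\lambda\le n$ and $n\kappa\eta^2V\le s^2/576$.

Let $T$ be the first index with $U_T>\rho^2$. Then $\mathbb E[U_{n\wedge T}]\le\kappa s^2+s^2/576$, so that $\mathbb P(T\le n)\le1/8$. Iterating the one-step bound also gives
$$
\mathbb E[U_n\mathbf 1(T\ge n)]\le e^{-\lambda}\kappa s^2+s^2/576=s^2/288 .
$$
Since $\|\mathbf u_n\|^2\le U_n$, Markov's inequality yields $\mathbb P(\|\mathbf u_n\|>s/6,\ T\ge n)\le1/8$. ∎

The choice $b_0=0$, $\psi=D$ has $\mu(b)=b\sigma^2$. It is therefore a link with $V\le C$ at every scale $\rho\le4\sqrt\kappa$. We call it the *identity link*.

**Lemma 4.3.** *Let $\beta\ge0$. Suppose that for all sufficiently small $\rho$ there is a link at scale $\rho$ with $V\le C/\Lambda_\beta(\rho)$. Then there is a method, using only these links and the identity link, whose maximal risk after $k$ rounds is at most $Cr_\beta(t)$ if $\beta>0$ and at most $C\exp(-c\sqrt t\,)$ if $\beta=0$.*

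*Proof.* Start at zero and perform stages $j=0,\dots,m-1$ with radii $s_j=2^{-j}$. In the first stages, where the scale $4\sqrt\kappa s_j$ is not yet sufficiently small, we use the identity link. The number of these stages is at most $C$.

We increase the success probability with the majority device of Nemirovski and Yudin [11]. In stage $j$, run the procedure of Lemma 4.2 independently $24(m-j)$ times, each time from the current point and with $s=s_j$. Select the first output that is within distance $s_j/3$ of more than half of the outputs. Move to it if it exists and is within distance $2s_j$ of the current point. Otherwise, do not move.

Suppose that the current error is at most $s_j$. By Hoeffding's inequality, with probability at least $1-e^{-3(m-j)}$, more than half of the outputs have error at most $s_j/6$. In that case an output is selected. Since two majorities intersect, its error is at most $s_j/2$, and the move is accepted.

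If $j$ is the first stage that ends with an error larger than $s_j/2$, the final error is at most $s_j+2\sum_{i\ge j}s_i=5s_j$. The risk is thus bounded by
$$
4^{-m}+25\sum_{j=0}^{m-1}4^{-j}e^{-3(m-j)}\le8\cdot4^{-m}.
$$
The number of samples satisfies
$$
k_m\le Cd^2\sum_{j=0}^{m-1}\frac{(m-j)4^j}{\Lambda_\beta(2^{-j})}\le Cd^2\cdot\begin{cases}m^2,&\beta=0,\\2^{\beta m},&0<\beta<2,\\4^m/(m+1),&\beta=2,\\4^m,&\beta>2.\end{cases}
$$
For $\beta=2$, we used $(j+1)(m-j)\ge m$. Choose the largest $m\ge0$ with $k_m\le k$, where $k_0=0$. The inequality $k<k_{m+1}$ turns the risk bound $8\cdot4^{-m}$ into the stated rates. ∎

### 4.4 Proof of the upper bounds in Theorems 3.1–3.4

Links with $b_0=0$ that depend only on $D$ can be used in scheme (I). The identity link and Lemma 4.3 with $\beta>2$ therefore give the upper bound in Theorem 3.1. That bound also follows from [3, Theorem 3.3].

In the remaining constructions, $\rho\le1/2$ is sufficiently small in terms of $\kappa$ and the noise distribution. We assume throughout that $\tau\le\rho$ and $|b-b_0|\le\rho$. If $\mu$ is absolutely continuous with $\mu'\ge\nu>0$ almost everywhere on this range, then $\psi/\nu$ satisfies the first condition in (4.11).

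We begin with links with offset $b_0=1$. For a Lipschitz function $\psi$ of $D$, Fubini's theorem shows that $\mu$ is absolutely continuous with
$$
\mu'(b)=\mathbb E[G^2\psi'(D)]
$$
almost everywhere. Given $(\epsilon,N)$, the variable $W$ is normal with mean $\zeta$ and standard deviation $2b\sigma\in[1,3\sqrt\kappa]$. Its conditional density is thus at most one, and is bounded away from zero when $\zeta$ and $W$ range over bounded sets.

For $A>0$, to be specified, set
$$
y=D+A^2/4,\qquad Z=W^2+A^2-\epsilon^2,\qquad h=(A+1)^2\rho .
$$
By (2.3), $4by-Z=(b-1)A^2-(\zeta^2-\epsilon^2)$. Hence
$$
|4by-Z|\le\rho(A+|N|)^2\qquad\text{whenever }|\epsilon|\le A. \tag{4.12}
$$

**An atom away from zero (Theorem 3.2).** Let $A=|a|$ and consider the event $\{\epsilon=a,\ |N|\le1,\ W^2<h\}$. It has probability at least $c\sqrt h$. On this event, (4.12) gives $|y|<h$, and $|G|=|W-\zeta|/(2b)\ge A/6$ for small $\rho$. Therefore,
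$$
\mathbb E[G^2\mathbf 1(|y|<h)]\ge c_1\sqrt h .
$$
Given $\zeta$, the variable $y$ is a quadratic polynomial in $G$ with leading coefficient $b$. The values of $G$ for which it lies in an interval $I$ have Lebesgue measure at most $2\sqrt{|I|/b}$. Thus, whatever the rest of the noise distribution is,
$$
\mathbb E[(1+G^2)\mathbf 1(y\in I)]\le C_1\sqrt{|I|}.
$$

Set $K=(4C_1/c_1)^2$. As a function of $y$, let $\psi$ vanish outside $[-(K+1)h,h]$, equal $-1$ at $-h$, and be linear on each of the two remaining intervals. Then
$$
\mu'(b)\ge\frac{c_1\sqrt h}{2h}-\frac{C_1\sqrt{Kh}}{Kh}=\frac{c_1}{4\sqrt h},\qquad\mathbb E[\psi^2]\le C_1\sqrt{(K+2)h}.
$$
After normalization, this is a link with $V\le C\rho^{3/2}$. Lemma 4.3 with $\beta=1/2$ gives $\mathcal M_k^{\rm II}\le Ct^{-4}$.

**Edges in scheme (II) (Theorem 3.3).** Let $A=|a_-|\vee a_+$. The noise has variance one, so $A\ge1$. We have $A-|\epsilon|\ge z(\epsilon)$, with equality within distance $1/2$ of an endpoint of modulus $A$. By (3.1),
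$$
\mathbb P(A-|\epsilon|\le x)\le Cx^\alpha\quad\text{for all }x>0, \tag{4.13}
$$
and the density of $A-|\epsilon|$ is at least $cx^{\alpha-1}$ on $(0,1/2)$.

Set $\beta=\alpha+1/2$ and take the nondecreasing function
$$
\psi=-\frac1{\rho+y_+}.
$$
By (4.12), $\rho+Z\le C(1+N^2)(\rho+y_+)$. The upper bound for the density of $W$ and (4.13) give $\mathbb P(Z\le x\mid N)\le Cx^\beta$. Applying (4.1) conditionally on $N$, we obtain
$$
\mathbb E[\psi^2]\le C\Lambda_\beta(\rho).
$$

To bound $\mu'$ from below, we restrict the expectation to the event
$$
|N|\le1,\qquad h<W^2\le1/16,\qquad A-|\epsilon|\le W^2 .
$$
There, (4.12) gives $0<y\le(1+A)W^2$, so that $\psi'\ge cW^{-4}$. Moreover, $|G|=|W-\zeta|/(2b)\ge1/16$. The lower bounds for the densities of $W$ and $A-|\epsilon|$ yield
$$
\mu'(b)\ge c\int_{\sqrt h}^{1/4}w^{2\alpha-4}\,dw\ge c\Lambda_\beta(\rho).
$$
The normalized link has $V\le C/\Lambda_\beta(\rho)$, and Lemma 4.3 gives $\mathcal M_k^{\rm II}\le Cr_{\alpha+1/2}(t)$.

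**Edges in scheme (III) (Theorem 3.3).** Keep $A$, but let $b_0=0$ and
$$
\psi=G\chi(R),\qquad\chi(r)=\int_0^r\frac{\mathbf 1(|x|<A)}{(\rho+A-|x|)^2}\,dx .
$$
Since $\chi$ is odd, $\psi=D\chi(R)/R$ is a function of $(D,L)$, with value zero if $R=0$.

We have $|R-\epsilon|\le\rho(|N|+|G|)$, and therefore
$$
|\chi(R)|\le\frac1{\rho+(A-|R|)_+}\le\frac{1+|N|+|G|}{\rho+A-|\epsilon|}.
$$
By (4.1) and (4.13), $\mathbb E[\psi^2]\le C\Lambda_\alpha(\rho)$. The function $\mu$ is absolutely continuous with $\mu'(b)=\mathbb E[G^2\chi'(R)]$. Restricting to $|N|\le1$, $1\le|G|\le2$ and $A-|\epsilon|>3\rho$ gives
$$
\mu'(b)\ge c\int_{3\rho}^{1/2}x^{\alpha-3}\,dx\ge c\Lambda_\alpha(\rho).
$$
Lemma 4.3 now gives $\mathcal M_k^{\rm III}\le Cr_\alpha(t)$.

**Rademacher noise in scheme (III) (Theorem 3.4(ii)).** Run (2.1) from zero with $b_0=0$ and
$$
\psi=G(R-\operatorname{sign}R)=D\big(1-(2L)^{-1/2}\big).
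$$
Condition on the current iterate, write $\mathbf u=\boldsymbol\theta_\star-\boldsymbol\theta_{i-1}$ and $U=\mathbf u^\top\Sigma\mathbf u$, and note that $R=\epsilon+\mathbf X^\top\mathbf u$. If $U=0$, the iterate does not move. Otherwise, Gaussian regression on $\mathbf X^\top\mathbf u$ gives
$$
\mathbb E[\mathbf X(R-\operatorname{sign}R)]=\big(1-2U^{-1/2}\varphi(U^{-1/2})\big)\Sigma\mathbf u .
$$
The scalar factor is at least $1-2\varphi(1)>1/2$. Hence $\mathbb E[\psi\,\mathbf v^\top\Sigma\mathbf u]\ge U/(2d)$.

The point of $\{-1,1\}$ closest to $R$ is $\operatorname{sign}R$. Thus $|R-\operatorname{sign}R|\le|\mathbf X^\top\mathbf u|$ and $\mathbb E[\psi^2]\le3\kappa U$. The conditional expectation of the next value of $U$ is therefore at most
$$
(1-\eta/d+3\kappa^2\eta^2)\,U .
$$
For $\eta=1/(6\kappa^2d)$, the factor equals $1-1/(12\kappa^2d^2)$. The claim follows because $U\le\kappa$ initially and $\|\mathbf u\|^2\le U$.

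**An atom at zero (Theorem 3.4(iii)).** Let $b_0=0$ and $\psi=\operatorname{sign}D$. Since $D$ is nondecreasing in $b$, we have for $0\le\delta\le\rho$,
$$
\mu(\delta)-\mu(-\delta)\ge2\,\mathbb P(|\zeta|<\delta|G|)\ge2\,\mathbb P(\epsilon=0)\,\mathbb P(\rho|N|<\delta|G|)\ge c\,\delta/\rho .
$$
After normalization, this is a link with $V\le C\rho^2$ that can be used in scheme (I). Lemma 4.3 with $\beta=0$ completes the proof. ∎
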